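\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pur}{\mathrm{P}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\Dh}{\mathrm{D}_{\mathrm{H}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{A hashing and sequential testing approach to one-shot\\
quantum measurement compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the one-shot achievability theorem of Anshu, Jain and
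Warsi for measurement compression with quantum side information, in finite
dimensions, including its bounds on shared randomness. The measurement outcome
is hashed twice. One hash value serves as the shared randomness and the other
is the message. The receiver tests the remaining candidates one at a time.
Besides textbook properties of fidelity, the analysis uses one variance
computation and one short induction, both given in full. It needs no
convex-split lemma, no conversion between smooth entropies, no
Hayashi--Nagaoka inequality and no recovery of used randomness.
\end{abstract}

\section{Introduction}

Part of the outcome of a quantum measurement is information about the measured
system, and part of it is noise. Winter~\cite{Winter} made this distinction
operational: when the outcome is to be delivered to a distant party, the noise
can be taken from shared randomness and only the rest has to be sent. Wilde,
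Hayden, Buscemi and Hsieh~\cite{WHBH} found the asymptotic costs when the
receiver has quantum side information. Anshu, Jain and Warsi~\cite{AJW} then
proved a one-shot theorem, for which we give a simpler proof.

\medskip
\noindent\textbf{The task:}
After a coherent measurement by Alice, the state
\begin{equation}\label{eq:input}
\ket{\Psi}=\sum_c\sqrt{p(c)}\,\ket{c,c}_{C\bar C}\ket{\psi^c}_{RAB}
\end{equation}
is shared by Alice ($AC\bar C$), Bob ($B$) and a reference ($R$). With shared
randomness and one classical message from Alice, the parties must approximate
\begin{equation}\label{eq:target}
\Phi=\sum_c p(c)\,\psi^c_{RAB}\otimes\proj{c,c}_{CC'},
\end{equation}
where Bob holds $C'$.

\medskip
\noindent\textbf{Our results:}
We prove Theorem~1 of~\cite{AJW} with its stated constants
(Theorem~\ref{thm:main} below). For $\eps<1/10$ and an auxiliary state
$\sigma_C$ whose support contains that of $\Psi_C$, it achieves purified
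distance $10\eps$ with
\[
\Dmax^{\eps}(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma_C)
-\Dh^{\eps^2}(\Psi_{BC}\|\Psi_B\otimes\sigma_C)+7\log\tfrac1\eps
\]
bits of communication. For uniform $\sigma_C$ it also bounds the randomness
supplied and returned. The proof in~\cite{AJW} takes $\sigma_C$ diagonal in
the outcome basis. So does our main argument, which gives slightly better
constants and needs no catalytic randomness. The statement in~\cite{AJW} asks
only that $\sigma_C$ commute with $\Psi_C$, a weaker condition when $p$ has
repeated values. To cover this reading too, Section~\ref{sec:nondiag} reduces
arbitrary $\sigma_C$ to the diagonal case. It can be skipped if $\sigma_C$ is
diagonal.

\medskip
\noindent\textbf{Techniques:}
Let $\sigma_C$ be uniform, and imagine that Alice measures $c$ and sends two
hash values $f(c)$ and $g(c)$, which together let Bob identify $c$ with the
help of $B$. If $f(c)$ is short, it is almost uniform and independent of $RB$.
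By Uhlmann's theorem the parties may then draw its value in advance, and Alice
can steer her registers to agree with it. Only $g(c)$ has to be sent. Bob
tests the candidates in turn, and a single overlap (Claim~\ref{cl:seq})
controls both his error and the disturbance he causes. Other diagonal
$\sigma_C$ are handled by splitting each outcome into copies.

\medskip
\noindent\textbf{Comparison with earlier proofs:}
The protocol of~\cite{AJW} uses a shared list of candidate outcomes. Its
encoder is analysed with a convex-split lemma for pairwise independent lists,
and with an imported lemma that changes the marginal inside $\Dmax^\eps$. Its
decoder is analysed with the Hayashi--Nagaoka inequality and a gentle
measurement argument. Its randomness bounds need a construction over a prime
field and a proof that part of the randomness survives. Here
Lemma~\ref{lem:hash} replaces the first pair of tools, Claim~\ref{cl:seq}
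replaces the second, and the third is not needed.

Chakraborty, Padakandla and Sen~\cite{CPS} already avoid catalytic randomness,
with bounds in terms of different one-shot quantities. They build a compressed
measurement from a codebook, using a covering lemma derived from convex
splitting and a further operator inequality, and then hash its outcome.
Bernard and Padakandla~\cite{BP} treat network versions with likelihood
instruments and multipartite covering. Individual tools have also been
improved: convex splitting in~\cite{CG,Wilde26}, the former with an
application to measurement compression, and decoding in~\cite{Cheng}. In our
proof, hashing the outcome itself removes the codebook and its likelihood
weights, and the randomness cost is just the length of $f(c)$.

\medskip
\noindent\textbf{Origin of the ideas:}
Exchanging a nearly independent hash value for shared randomness is the random
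binning method of Yassaee, Aref and Gohari~\cite{YAG}; see also Renes and
Renner~\cite{RR11,RR12}. Berta, Renes and Wilde~\cite{BRW} combined extractors
with Uhlmann's theorem for measurement compression without side information.
Lemma~\ref{lem:hash} is the leftover hash lemma~\cite{Renner,TSSR}, and the
splitting is known as flattening~\cite{AJ}. Sequential decoders appear
in~\cite{Sen,Wilde13}. Claim~\ref{cl:seq} is a form of Gao's union
bound~\cite{Gao}, whose proof was shortened by O'Donnell and
Venkateswaran~\cite{OV}; we give a different proof, which applies directly to
non-projective tests. Our contribution is that proof, the way these ideas
combine to give the whole theorem, and the reduction in
Section~\ref{sec:nondiag}.

\section{Quantum information theory}

Hilbert spaces are finite dimensional, logarithms are to base $2$, and
$[K]=\{1,\dots,K\}$. We write $\psi=\proj{\psi}$, and omitted registers are
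traced out. A \emph{test} is an operator $\Pi$ with $0\le\Pi\le I$. The
operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$. We use four quantities.
\begin{enumerate}
\item \textbf{Fidelity} of positive operators:
$\F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$.
\item \textbf{Purified distance} of states:
$\Pur(\rho,\tau)=\sqrt{1-\F(\rho,\tau)^2}$.
\item \textbf{Smooth max-relative entropy:} $\Dmax^\eps(\rho\|\tau)$ is the
least $\log\lambda$ such that $\rho'\le\lambda\tau$ for some normalized state
$\rho'$ with $\Pur(\rho',\rho)\le\eps$.
\item \textbf{Hypothesis testing relative entropy:} $\Dh^\eps(\rho\|\tau)$ is
the maximum of $-\log\Tr(\Pi\tau)$ over tests with $\Tr(\Pi\rho)\ge1-\eps$.
\end{enumerate}
The proof of the theorem relies on the following textbook
facts~\cite{Tomamichel,Watrous}.

\begin{fact}\label{f:basic}
Fidelity is jointly concave and is additive over the blocks of block diagonal
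operators, and $\F(\psi,\rho)^2=\bra\psi\rho\ket\psi$. Purified distance is a
metric and does not increase under channels.
\end{fact}

\begin{fact}[Fuchs--van de Graaf]\label{f:fvdg}
For states,
$\frac12\|\rho-\tau\|_1\le\Pur(\rho,\tau)\le\sqrt{2-2\F(\rho,\tau)}
\le\sqrt{\|\rho-\tau\|_1}$.
\end{fact}

\begin{fact}[Uhlmann]\label{f:uhl}
For vectors $\ket\psi_{EA}$ and $\ket\theta_{EA'}$ with $|A|\le|A'|$, not
necessarily normalized, some isometry $V:A\to A'$ satisfies
$\bra\theta V\ket\psi=\F(\theta_E,\psi_E)$.
\end{fact}

\section{A hashing lemma}

In the next lemma $\rho$ need not equal $\sum_x\rho'_x$. This is why the
smoothing of $\Dmax$ will cost only a triangle inequality.

\begin{lemma}\label{lem:hash}
Let $\rho$ be a state, and let $0\le\rho'_x\le a\rho$ for $x$ in a finite set
$\mathcal X$, with $\sum_x\Tr\rho'_x=1$. For a uniformly random function
$f:\mathcal X\to[K]$, put
$D_s=\sum_x\big(\mathbf 1[f(x)=s]-\frac1K\big)\rho'_x$. Then
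\[
\E\sum_{s\in[K]}\|D_s\|_1\le\sqrt{(K-1)a}.
\]
\end{lemma}

\begin{proof}
Work on the support of $\rho$. The hypothesis says
$\|\rho^{-1/2}\sqrt{\rho'_x}\|^2\le a$, so
$\|\rho^{-1/2}\rho'_x\|_2^2\le a\Tr\rho'_x$. The coefficients in $D_s$ are
independent, with mean zero and variance $(K-1)/K^2$. Since
$\|\rho^{1/2}\|_2=1$, the Cauchy--Schwarz inequality gives
\[
(\E\|D_s\|_1)^2\le\E\|\rho^{-1/2}D_s\|_2^2
=\frac{K-1}{K^2}\sum_x\|\rho^{-1/2}\rho'_x\|_2^2\le\frac{(K-1)a}{K^2}.
\]
Take square roots and sum over $s$.
\end{proof}

\section{The achievability bound}

We recall the protocols allowed in~\cite[Definition~1]{AJW}. There the two
channels are written as isometries followed by a partial trace, which is
equivalent.

\begin{definition}
An $(m,r_1,r_2,\delta)$-protocol for the state~\eqref{eq:input} consists of a
shared classical state $\theta_{E_AE_B}$, a channel $AC\bar CE_A\to ACQT_A$
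for Alice with classical message $Q$, and a channel $QBE_B\to BC'T_B$ for Bob.
Its output must be within purified distance $\delta$ of
$\Phi\otimes\omega_{T_AT_B}$, where $\Phi$ is given by~\eqref{eq:target} and
$\omega$ is classical. Its costs are $m=\log|Q|$,
$r_1=\log\max(|E_A|,|E_B|)$ and $r_2=\log\min(|T_A|,|T_B|)$.
\end{definition}

In our protocols, each of $\theta$ and $\omega$ consists of two copies of a
uniform random variable.

\begin{theorem}\label{thm:main}
Let $\ket\Psi$ be as in~\eqref{eq:input}, let $\eps\in(0,1/10)$, and let
$\sigma_C$ be a state with $\supp\Psi_C\subseteq\supp\sigma_C$. There is an
$(m,r_1,r_2,10\eps)$-protocol with
\begin{equation}\label{eq:m}
m\le\Dmax^{\eps}(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma_C)
-\Dh^{\eps^2}(\Psi_{BC}\|\Psi_B\otimes\sigma_C)+7\log\frac1\eps .
\end{equation}
If $\sigma_C$ is uniform and
$h=-\Dmax^\eps(\Psi_{RBC}\|\Psi_{RB}\otimes I_C)$, it can be chosen so that
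also
\begin{equation}\label{eq:r}
r_1\le2\log|C|+\log\frac8{\eps^5},\qquad
r_2\ge2\log|C|-h+\log\frac8{\eps^5}.
\end{equation}
For uniform $\sigma_C$ there is moreover an
$(m,\log\lceil\eps^42^h\rceil,0,6\eps)$-protocol satisfying~\eqref{eq:m}.
\end{theorem}

\noindent\emph{Outline of the proof:}
We compare the protocol with an ideal run, in which the outcome has exactly
the right law and the shared variable is its hash. Lemma~\ref{lem:hash} shows
that the two runs are close. Claim~\ref{cl:seq}, proved afterwards, shows that
Bob succeeds in the ideal run.

\begin{proof}
\textbf{1. States and parameters.}
Let $\log\lambda$ and $-\log\beta$ be the two relative entropies
in~\eqref{eq:m}, attained by a state $\Psi'_{RBC}$ and a test $\Pi_{BC}$.
Thus~\eqref{eq:m} asks for $|Q|\le\lambda\beta/\eps^7$. By
Fact~\ref{f:fvdg},
\begin{equation}\label{eq:lb}
\lambda\beta\ge\Tr(\Pi\Psi'_{BC})\ge1-\eps^2-\eps>\eps^6 .
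\end{equation}

Suppose that $\sigma_C=\sum_{c\in\mathcal C}q(c)\proj c$, with $q>0$ on
$\mathcal C$. The blocks $\rho'_c=\bra c\Psi'\ket c$ form a state
$\rho'=\sum_{c\in\mathcal C}\rho'_c\otimes\proj c$, the dephasing of $\Psi'$.
The blocks $\Pi_c=\bra c\Pi\ket c$ are tests on $B$. With $\eta=\eps$ we have
\begin{align}
\Pur(\rho',\Psi_{RBC})&\le\eta,
&\rho'_c&\le\lambda q(c)\Psi_{RB},\label{eq:state}\\
\sum_cp(c)\bra{\psi^c}(I-\Pi_c)\ket{\psi^c}&\le\eta^2,
&\sum_cq(c)\Tr(\Pi_c\Psi_B)&\le\beta.\label{eq:test}
\end{align}
The error analysis uses only these four inequalities, and $q$ need not be
normalized. We keep the letter $\eta$ for use in Section~\ref{sec:nondiag}.

Put $N=1/\min_{c\in\mathcal C}q(c)$ and split each $c$ into
$n_c=\lceil Nq(c)\rceil\le2Nq(c)$ copies. Let $\mathcal X$ be the set of all
copies. For a copy $x$ of $c$, set $c_x=c$, $\psi^x=\psi^c$, $\Pi_x=\Pi_c$,
$p(x)=p(c)/n_c$ and $\rho'_x=\rho'_c/n_c$. Then
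\begin{equation}\label{eq:flat}
\rho'_x\le\frac\lambda N\Psi_{RB},\qquad\sum_x\Tr(\Pi_x\Psi_B)\le2N\beta .
\end{equation}
Take independent uniformly random functions $f:\mathcal X\to[K]$ and
$g:\mathcal X\to[M]$, to be fixed later, where
\[
K=\lceil\eps^4N/\lambda\rceil,\qquad M=\lceil2\lambda\beta/\eps^6\rceil .
\]
For $s\in[K]$ define a vector and its marginal on $RB$:
\[
\ket{\Theta_s}=\sum_{x:f(x)=s}\sqrt{p(x)}\,
\ket x_X\ket{c_x,c_x}_{C\bar C}\ket{\psi^x}_{RAB},\qquad
\tau_s=\sum_{x:f(x)=s}p(x)\psi^x_{RB}.
\]
Fact~\ref{f:uhl} gives isometries $V_s:AC\bar C\to XAC\bar C$ with
$\bra{\Theta_s}V_s\ket\Psi=\F(\tau_s,\Psi_{RB})$.

\medskip
\noindent\textbf{2. The protocol.}
The parties share a uniform $s\in[K]$.
\begin{enumerate}
\item Alice applies $V_s$.
\item She measures $X$, obtains $x$, sends $t=g(x)$ and discards $X\bar C$.
\item Bob goes through the $y$ with $(f(y),g(y))=(s,t)$ in a fixed order. For
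each he measures $B$ with Kraus operators
\[
\Pi_y\ \text{(accept)},\qquad I-\Pi_y\ \text{(continue)},\qquad
\sqrt{2\Pi_y(I-\Pi_y)}\ \text{(abort)},
\]
whose squares sum to $I$. On accepting $y$ he stops and writes $c_y$ in $C'$.
If he aborts or runs out of candidates, he writes a fixed value. Both parties
discard $s$ and $t$.
\end{enumerate}

\noindent\textbf{3. Analysis of the protocol.}
\emph{Alice's step.}
The state after Step~1 and its ideal version are
\[
\xi=\frac1K\sum_s\proj{s,s}\otimes V_s\Psi V_s^\dagger,\qquad
\mu=\sum_s\proj{s,s}\otimes\Theta_s .
\]
Let $\tau=\sum_s\tau_s\otimes\proj s$, and let $\pi$ be the uniform state on
$[K]$. Adding fidelities over $s$ gives
$\F(\xi,\mu)=\F(\tau,\Psi_{RB}\otimes\pi)$. Now $\tau$ arises from
$\Psi_{RBC}$ by replacing $c$ with $f(x)$ for a uniformly random copy $x$ of
$c$. The same channel maps $\rho'$ to a state $\tau'$, and the blocks of
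$\tau'-\rho'_{RB}\otimes\pi$ are the operators $D_s$ of Lemma~\ref{lem:hash}.
By~\eqref{eq:state}, Facts~\ref{f:basic} and~\ref{f:fvdg}, concavity of the
square root, and the lemma with $a=\lambda/N$,
\begin{equation}\label{eq:alice}
\E\,\Pur(\xi,\mu)\le\eta+\E\,\Pur(\tau',\rho'_{RB}\otimes\pi)+\eta
\le2\eta+\big((K-1)\lambda/N\big)^{1/4}\le2\eta+\eps .
\end{equation}

\emph{Bob's step.}
Run Steps~2 and~3 on $\mu$ and call the output $\Phi'$. Alice obtains $x$ with
probability $p(x)$. In that case $C$ holds $c_x$, the state of $RAB$ is
$\psi^x$, and $s=f(x)$, so $x$ is on Bob's list. If $y_1,\dots,y_k$ precede
it, the branch in which he accepts $x$ has Kraus operator
$W_x=\Pi_x(I-\Pi_{y_k})\cdots(I-\Pi_{y_1})$. Use joint concavity over $x$,
keep only this branch, and apply Claim~\ref{cl:seq} to the tests
$\Pi_{y_1},\dots,\Pi_{y_k},I-\Pi_x$. This gives
\[
\F(\Phi',\Phi)\ge\sum_xp(x)\,|\bra{\psi^x}W_x\ket{\psi^x}|\ge1-2\gamma,
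\qquad
\gamma=\sum_xp(x)\bra{\psi^x}\Big(I-\Pi_x+\sum_{y\sim x}\Pi_y\Big)\ket{\psi^x}.
\]
Here $y\sim x$ means that $y\ne x$ has the same two hash values as $x$, which
happens with probability $1/(KM)$. So~\eqref{eq:test} and~\eqref{eq:flat} give
$\E\gamma\le\eta^2+2N\beta/(KM)\le\eta^2+\eps^2$. Also
$\Pur(\Phi',\Phi)\le2\sqrt\gamma$ by Fact~\ref{f:fvdg}.

\emph{Total error.}
The true output is within $\Pur(\xi,\mu)$ of $\Phi'$. By~\eqref{eq:alice}, its
expected distance from $\Phi$ is at most
\begin{equation}\label{eq:error}
2\eta+\eps+2\sqrt{\eta^2+\eps^2},
\end{equation}
which is less than $6\eps$ for $\eta=\eps$. Fix $f$ and $g$ for which the
distance is at most its expectation. By~\eqref{eq:lb},
$M\le3\lambda\beta/\eps^6\le\lambda\beta/\eps^7$. This proves~\eqref{eq:m} for
diagonal $\sigma_C$. The remaining $\sigma_C$ are treated in
Section~\ref{sec:nondiag}.

\medskip
\noindent\textbf{Randomness required:}
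For uniform $\sigma_C$ we have $N=|C|$ and $N/\lambda=2^h$. Hence
$K=\lceil\eps^42^h\rceil$, which is the last assertion of the theorem.

\medskip
\noindent\textbf{Randomness returned:}
To obtain~\eqref{eq:r}, add shared randomness that is never touched. We have
$\lambda\ge1$ by taking traces, and $\lambda\le|C|$ because
$\Psi_{RBC}\le\Psi_{RB}\otimes I_C$. So $1\le2^h\le|C|$ and
$K\le\max(1,2\eps^42^h)\le2^h$. Put $G=8|C|^2/\eps^5$ and let the extra
variable be uniform on $L=\lfloor G/K\rfloor$ values. Then
$r_1=\log(KL)\le\log G$. Return it in registers of dimension
$L+1>G/K\ge G2^{-h}$, so that $r_2\ge\log G-h$. Its purified distance from a
shared uniform variable on $L+1$ values is $(L+1)^{-1/2}\le\eps$, so the total
error is at most $7\eps$.
\end{proof}

\subsection*{Claim used in the theorem}

\begin{claim}\label{cl:seq}
For a unit vector $\ket\psi$ and tests $T_1,\dots,T_n$,
\[
\operatorname{Re}\bra\psi(I-T_n)\cdots(I-T_1)\ket\psi
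\ge1-2\sum_i\bra\psi T_i\ket\psi .
\]
\end{claim}

\begin{proof}
For a test $T$ and vectors $u,v$, expanding the square shows that
\[
\langle u,Tu\rangle+\langle v,(I-T)v\rangle-\|Tu+(I-T)v\|^2
=\langle u-v,\,T(I-T)(u-v)\rangle\ge0 .
\]
Let $v_i=2\ket\psi-(I-T_i)\cdots(I-T_1)\ket\psi$, so that $v_0=\ket\psi$. Then
$v_i=T_i(2\ket\psi)+(I-T_i)v_{i-1}$, and hence
$\|v_i\|^2\le4\bra\psi T_i\ket\psi+\|v_{i-1}\|^2$. With
$\ell=\sum_i\bra\psi T_i\ket\psi$ we conclude that
\[
2-\operatorname{Re}\bra\psi(I-T_n)\cdots(I-T_1)\ket\psi
=\operatorname{Re}\langle\psi|v_n\rangle\le\sqrt{1+4\ell}\le1+2\ell .\qedhere
\]
\end{proof}

\subsection{Auxiliary states that are not diagonal}\label{sec:nondiag}

This subsection treats a case that the proof in~\cite{AJW} does not address.
Let $\sigma=\sigma_C$ be any state with $\supp\Psi_C\subseteq\supp\sigma$, and
let $\lambda,\beta,\Psi',\Pi$ be as in the first paragraph of the proof above.

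\begin{claim}\label{cl:nondiag}
There are positive weights $q(c)$ on $\mathcal C=\supp p$, a state
$\rho'=\sum_{c\in\mathcal C}\rho'_c\otimes\proj c$ and tests $\Pi_c$ that
satisfy~\eqref{eq:state} and~\eqref{eq:test} with $\eta=2\eps$ and with
$2\lambda,2\beta$ in place of $\lambda,\beta$.
\end{claim}

With these data the error~\eqref{eq:error} is $(5+2\sqrt5)\eps<10\eps$.
By~\eqref{eq:lb}, the number of messages is
$\lceil8\lambda\beta/\eps^6\rceil\le9\lambda\beta/\eps^6\le\lambda\beta/\eps^7$.
So the claim gives Theorem~\ref{thm:main} for all $\sigma_C$.

\begin{proof}
\emph{The weights.}
For $c\in\mathcal C$ we have $\ket c\in\supp\sigma$, so
$\bra ct(t+\sigma)^{-1}\ket c$ runs continuously from $0$ to $1$ as $t$ runs
over $(0,\infty)$. Let $q(c)$ be a point where it equals $1/2$, and put
\[
\ket{w_c}=q(c)(q(c)+\sigma)^{-1}\ket c,\qquad
\ket{v_c}=\sigma(q(c)+\sigma)^{-1}\ket c .
\]
Each vector is a test applied to $\ket c$ and has overlap $1/2$ with $\ket c$,
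so each has squared norm at most $1/2$. Furthermore
\begin{equation}\label{eq:vw}
\bra{w_c}\sigma\ket{w_c}\le q(c)/4,\qquad\sum_cq(c)\proj{v_c}\le\sigma/4 .
\end{equation}
The first bound follows from $4ab\le(a+b)^2$. For the second, let
$D=\sum_cq(c)\proj c$ and
$\Gamma=\int_0^\infty\sqrt\sigma e^{-t\sigma}\sqrt De^{-tD}\,dt$. The sum
in~\eqref{eq:vw} equals $\sqrt\sigma\,\Gamma\Gamma^\dagger\sqrt\sigma$. Since
$\int_0^\infty He^{-2tH}dt\le I/2$ for every $H\ge0$, Cauchy--Schwarz gives
$\|\Gamma\|\le1/2$.

\emph{The state.}
After enlarging $A$ for this paragraph only, Fact~\ref{f:uhl} gives a
purification $\ket{\Psi'}$ of $\Psi'_{RBC}$ with
$\|\ket\Psi-\kappa\ket{\Psi'}\|\le\eps$, where
$\kappa=\langle\Psi|\Psi'\rangle\in[0,1]$. The operator
$J=2\sum_c\ket c\bra{w_c}_C\otimes\proj c_{\bar C}$ fixes $\ket\Psi$ and has
norm at most $2$. Thus $\|\ket\Psi-\kappa J\ket{\Psi'}\|\le2\eps$. It follows
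that $\nu=\|J\ket{\Psi'}\|\ge4/5$, and that $J\ket{\Psi'}/\nu$ is within
purified distance $2\eps$ of $\ket\Psi$. Its marginal $\rho'$ on $RBC$ is
classical on $C$, and by~\eqref{eq:vw}
\[
\rho'_c\le4\nu^{-2}\bra{w_c}\Psi'_{RBC}\ket{w_c}\le2\lambda q(c)\Psi_{RB}.
\]

\emph{The tests.}
Fix $c$, and define the operators $Y=2\bra c\Pi\ket{v_c}$ and
$Z=2\bra c(I-\Pi)\ket{v_c}$ on $B$. They satisfy
\[
Y+Z=I,\qquad Y^\dagger Y\le4\bra{v_c}\Pi\ket{v_c},\qquad
ZZ^\dagger\le2\bra c(I-\Pi)\ket c .
\]
We turn $Y$ into a test at the cost of a factor $2$, a step suggested by the
harmonic mean bound of Cheng and Liu~\cite{CL}. Because $Y+Z=I$, the operators
$Y$ and $Z$ commute, and both $S_1=YY^\dagger+ZZ^\dagger$ and
$S_2=Y^\dagger Y+Z^\dagger Z$ are at least $I/2$. The square matrix
\[
U=\begin{pmatrix}Y^\dagger S_1^{-1/2}&ZS_2^{-1/2}\\
Z^\dagger S_1^{-1/2}&-YS_2^{-1/2}\end{pmatrix}
\]
therefore satisfies $U^\dagger U=I$. The upper left block of $UU^\dagger=I$
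reads $Y^\dagger S_1^{-1}Y+ZS_2^{-1}Z^\dagger=I$. So
$\Pi_c=Y^\dagger S_1^{-1}Y$ is a test with
\[
I-\Pi_c\le2ZZ^\dagger\le4\bra c(I-\Pi)\ket c,\qquad
\Pi_c\le2Y^\dagger Y\le8\bra{v_c}\Pi\ket{v_c}.
\]
By the choice of $\Pi$ and~\eqref{eq:vw}, the two sums in~\eqref{eq:test} are
at most $4\eps^2$ and $2\beta$.
\end{proof}

\subsection{Asymptotic and i.i.d.\ analysis}

For fixed $\eps\in(0,1)$ and $\supp\rho\subseteq\supp\tau$, both
$\frac1n\Dmax^\eps(\rho^{\otimes n}\|\tau^{\otimes n})$ and
$\frac1n\Dh^\eps(\rho^{\otimes n}\|\tau^{\otimes n})$ converge to
$\Tr\rho(\log\rho-\log\tau)$~\cite{TH}. Apply the last assertion of
Theorem~\ref{thm:main} once, to $\Psi^{\otimes n}$. It achieves communication
rate $\mathrm H(C|B)-\mathrm H(C|RB)=\mathrm I(R:C|B)$ and randomness rate
$\mathrm H(C|RB)$. These are the rates of~\cite{WHBH}, obtained here without
dividing the input into blocks or reusing randomness.

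\subsection*{Conclusion}

The theorem of~\cite{AJW} follows from leftover hashing, Uhlmann's theorem and
an overlap bound for sequential tests. We have not optimized the
$\log(1/\eps)$ terms. We also make no claim of computational efficiency, since
the isometries $V_s$ come from Uhlmann's theorem and Bob's list may be long.

\end{document}
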